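# On Relay Nodes as Compressive Sensing Samples in Linear Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor networks along pipelines can save energy by waking a few nodes and recovering the other readings by compressive sensing. The active nodes must also relay data to the sinks. If relaying takes $M_c$ nodes and compressive sensing takes $M_{\rm cs}$, the energy balancing scheme of Du et al. wakes $\max\{M_c,M_{\rm cs}\}$, so that every relay counts as a sample. This paper asks how much information the relays really carry. For fields with $s$ nonzero Fourier coefficients, we prove that every connected set of $M_c+k$ nodes amplifies noise by at least $\exp\big(\frac13\sqrt{s/(k+1)}-4\big)$, for any decoder and however large $M_c$ is. In long, dense networks, we construct connected sets that attain the exponent $\sqrt{s/k}$ up to logarithmic factors. In long networks of bounded density, the optimal exponent is instead $s/k$, again up to logarithmic factors. Hence the two requirements add: stable recovery needs about $s$ nodes beyond the relays.

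## I. Introduction

Wireless sensor networks (WSNs) on pipelines, tunnels and bridges have to run for years on their initial batteries. Compressive sensing (CS) helps, because a field with a sparse spectrum can be recovered from a small fraction of the nodes while the others sleep. The active nodes cannot be chosen freely, since they also have to form a multi-hop route.

Du, Gkatzikis, Fischione and Xiao [1] model this by two constraints. The active set must be connected, which takes at least $M_c$ nodes, and it must have at least $M_{\rm cs}$ nodes. Their algorithm wakes exactly $\max\{M_c,M_{\rm cs}\}$ nodes. On a long pipeline, where $M_c\ge M_{\rm cs}$, it wakes a shortest relay chain and nothing else.

However, a shortest chain uses almost the full range in most hops. It is therefore nearly periodic, and periodic sampling causes aliasing. This raises the following question: *how accurately can a sparse field be recovered from the best connected set with only $k$ nodes more than a shortest chain?*

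We call $k$ the number of spare nodes. Let $N$ be the number of sensor nodes, $r$ the number of nodes in range on each side, and $\Gamma^*(s,k)$ the smallest possible noise amplification for $s$-sparse fields. Our results are the following.

- For all parameters, $\ln\Gamma^*(s,k)\ge\max\big\{\frac13\sqrt{s/(k+1)},\ s/(8r(k+1))\big\}-4$ (Theorem 1 in Section IV-A). The number of relays does not appear in this bound.
- In long networks, $\ln\Gamma^*(s,k)=O\big((s/k)\ln^7N\big)$ (Theorem 2 in Section IV-B). This matches the lower bound for bounded $r$, up to logarithmic factors.
- In networks that are both long and dense, $\ln\Gamma^*(s,k)=O\big(\sqrt{s/k}\,\ln^7(s\ln N)\big)$ (Theorem 3 in Section IV-C). Thus dense deployment reduces the exponent to its square root, and no further.
- These bounds give the lifetime available at a prescribed noise amplification (Theorem 4 in Section IV-D). For amplification polynomial in $N$, the required number of spare nodes is $s$ up to logarithmic factors, for every $N$ and $r$.

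Section II reviews earlier work, and Section III gives the model. Section IV contains the analysis, Section V evaluates the lower bound on examples, and Section VI concludes. The longer proofs of lemmas are in the appendices.

## II. Related Work

### A. Compressive sensing under routing constraints

The scheme of [1], [2] combines sleep scheduling with compressive data gathering [3]. It represents monitoring quality by the number of active nodes. We keep its connectivity constraint and replace the cardinality constraint by the estimation error itself. Quer et al. [4] pointed out that the measurements induced by routing need not be incoherent with the sparsifying basis, and studied this experimentally.

### B. Sampling with restricted gaps

Without restrictions, $O(s\ln^4N)$ random samples give the restricted isometry property (RIP) [5], [6]. Jittered sampling controls the gaps as well [7], and López and Yılmaz [8] prove recovery guarantees for it. With their uniform jitter, a gap can approach twice the mean spacing, which corresponds to $k$ of order $M_c$.

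The closest work on nearly periodic sampling is that of Maleh and Fudge [9]. For a modulated clock they bound the RIP constant by $O(s/\sqrt{f_{\rm dev}T_d})$, where the product $f_{\rm dev}T_d$ of frequency deviation and duration plays the role of $k$. These are sufficient conditions for particular designs.

On the negative side, a minimum spacing rules out alias-free estimation of unrestricted spectral densities [10]. For low-pass signals, small gaps alone guarantee stability [11]. Our lower bound therefore depends on the frequencies being unrestricted, as is usual in CS.

### C. Recovery from structured samples

A run of $s$ equally spaced samples can determine an $s$-term sum with known frequencies, at a cost exponential in $s$. This goes back to Prony and Turán [12]; see [13], [14] for exponential bounds in super-resolution and extrapolation. Known results thus give an exponent of order $s$ from one run, and stability from $s\ln^4N$ random points. We know of no earlier lower bound for all connected sets, and of no earlier determination of the trade-off between these two ends.

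Our proofs borrow Dolph's window [15], its use as a filter for sparse spectra [16], weighted Fekete points [17], and the alternation between rows and columns used in two-dimensional sparse Fourier transforms [18].

## III. Problem Formulation and Preliminaries

We use the model of [1] with equally spaced nodes.

**Assumption 1.** The sensor nodes are at $1,\dots,N$, with $N\ge4$. The sinks are at $0$ and $N+1$.

**Assumption 2.** All nodes have the same integer range $r$, with $2\le r\le N$.

We identify the sensor nodes with $\mathbb Z_N$. We write $e(x)=\exp(2\pi ix)$, and $\|x\|$ for the distance from a real $x$ to the nearest integer. For a function $f$, let $\|f\|_S=\max_S|f|$, and let $\|f\|_\infty$ be the maximum over its whole domain. The symbols $C,C_0,C_1,\dots$ denote sufficiently large absolute constants.

### A. Connectivity and noise amplification

**Definition 1 (Connectivity).** A set $S$ of sensor nodes is *connected* if consecutive points of $S\cup\{0,N+1\}$ differ by at most $r$. It is *cyclically connected* if consecutive points of $S$ around $\mathbb Z_N$ differ by at most $r$.

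A cyclically connected set is connected. Conversely, if $S$ is connected, then $S\cup\{N\}$ is cyclically connected. The smallest connected sets have $M_c=\lfloor N/r\rfloor$ nodes.

A function $f(n)=\sum_\xi c_\xi e(\xi n/p)$ on $\mathbb Z_p$ is *$s$-sparse* if at most $s$ of its coefficients are nonzero. We use the same term on $\mathbb Z_p^2$.

**Definition 2 (Noise amplification).** For $1\le s\le N$, let
$$\Gamma_s(S)=\sup\{\|f\|_\infty:\ f\text{ is $s$-sparse on }\mathbb Z_N,\ \|f\|_S\le1\}.$$
For an integer $k\ge0$, let $\Gamma^*(s,k)$ be the minimum of $\Gamma_s(S)$ over connected sets with $|S|\le M_c+k$.

**Remark 1.** Suppose that the field is $\sigma$-sparse and each reading has error at most $\delta$. Then the optimal worst-case estimation error lies between $\delta\Gamma_{2\sigma}(S)$ and $2\delta\Gamma_{2\sigma}(S)$.

Indeed, any $\sigma$-sparse field consistent with the readings achieves the upper bound. For the lower bound, write a $2\sigma$-sparse $f$ with $\|f\|_S\le2\delta$ as $f_1-f_2$, with both terms $\sigma$-sparse. The readings $(f_1+f_2)/2$ are consistent with both. In-network projections cannot help, since they are functions of the readings.

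### B. Two known tools

**Lemma 1.** Let $p\ge3$, and let $X$ consist of at least $C_0\sigma\ln^4p$ independent uniform points of $\mathbb Z_p$. With probability at least $3/4$, every $\sigma$-sparse $f$ with coefficient vector $c$ satisfies $\|c\|_2\le2\|f\|_X$.

This follows from the RIP with constant $3/4$, which holds with probability at least $1-p^{-\ln^3p}$ [6, Theorem 12.31].

**Lemma 2** ([15])**.** Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d\ge0$, and let $0<\rho<1/2$. There is $W_{d,\rho}(x)=\sum_{j=0}^dw_je(jx)$ with $W_{d,\rho}(0)=1$, $|W_{d,\rho}|\le1$, and
$$|W_{d,\rho}(x)|\le1/\mathsf T_d(\sec\pi\rho)\le2\exp(-\pi\rho d)\qquad\text{for }\|x\|\ge\rho.$$

*Proof.* Take $e(dx/2)\,\mathsf T_d(\cos\pi x/\cos\pi\rho)/\mathsf T_d(\sec\pi\rho)$, and use $\sec\theta\ge\cosh\theta$ on $[0,\pi/2)$. ∎

## IV. Performance Analysis of Connected Activation Sets

### A. A lower bound for every connected set

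Put $K=k+1$ and $\alpha=M_c/N\in[\frac1{2r},\frac1r]$. Give each node $n$ a position $n/N$ and a phase $\alpha n$, both modulo 1. Along a connected set the phase drifts by at most $K$ turns. This forces an empty box in the position–phase torus.

**Lemma 3.** Let $S$ be connected with $|S|\le M_c+k$. Let $J\ge1$ be an integer, and suppose that
$$0<\rho_1\le\frac1{2J}-\frac1{M_c},\qquad0<\rho_2\le\frac12-\frac K{2J}-\frac1{2r}.$$
There is a node $n^*\in[\rho_1N,(1-\rho_1)N]$ such that every $n\in S$ satisfies $\|(n-n^*)/N\|\ge\rho_1$ or $\|\alpha(n-n^*)\|\ge\rho_2$.

*Proof.* See Appendix A. ∎

When $r$ is small, there is also a long stretch on which $S$ is exactly periodic. This gives a second bound.

**Lemma 4.** If $S$ is connected and $s\le|S|\le M_c+k$, then $\ln\Gamma_s(S)\ge s/(8Kr)-4$.

*Proof.* See Appendix B. ∎

**Theorem 1.** For all $1\le s\le N$ and $k\ge0$,
$$\ln\Gamma^*(s,k)\ge\max\left\{\frac13\sqrt{\frac s{k+1}},\ \frac s{8r(k+1)}\right\}-4.$$

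*Proof.* Let $S$ be connected with $|S|\le M_c+k$. If $s>|S|$, some nonzero $s$-sparse field vanishes on $S$, and $\Gamma_s(S)=\infty$. So assume $s\le|S|$. Lemma 4 gives the second term.

The bound from the first term is negative for $s<41K$. So assume $s\ge41K$, which implies $M_c\ge40K$. Apply Lemma 3 with $J=4K$, $\rho_1=1/(10K)$ and $\rho_2=1/8$, and set
$$f(n)=W_{d_1,\rho_1}\big((n-n^*)/N\big)\,W_{d_2,\rho_2}\big(\alpha(n-n^*)\big).\tag{1}$$
Since $\alpha N$ is an integer, $f$ is $(d_1+1)(d_2+1)$-sparse. We have $f(n^*)=1$, and at each active node one of the two factors is small. Hence
$$\Gamma_s(S)\ge\min_{i=1,2}\mathsf T_{d_i}(\sec\pi\rho_i)\qquad\text{whenever }(d_1+1)(d_2+1)\le s.\tag{2}$$
Choose $d_1+1=\lfloor\sqrt{s\rho_2/\rho_1}\rfloor$ and $d_2+1=\lfloor\sqrt{s\rho_1/\rho_2}\rfloor$. Then $\rho_id_i\ge\sqrt{s\rho_1\rho_2}-1/4$, so
$$\ln\Gamma_s(S)\ge\pi\sqrt{s/(80K)}-\pi/4-\ln2\ge\tfrac13\sqrt{s/K}-4.\qquad∎$$

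**Remark 2.** The type-IV cosine basis mentioned in [1] has the same obstruction, with the bound $\frac15\sqrt{s/K}-4$. Only the case $400K<s\le|S|$ needs proof.

In (1), replace the first argument by $(n-n^*)/(2N)$, halve $\rho_1$, and choose the degrees by the same formulas. The new $f$ is $s$-sparse on $\mathbb Z_{2N}$. On $S$ and on $\{1-N,\dots,0\}$, its modulus is at most $\varepsilon=2\exp(\pi/4-\pi\sqrt{s/(160K)})<1/2$.

Put $g(n)=f(n)e((n-\frac12)/(4N))$. Then $g(n)+g(1-n)$ combines at most $s$ basis vectors $\cos(\pi(j+\frac12)(n-\frac12)/N)$. Its modulus is at most $2\varepsilon$ on $S$ and at least $1/2$ at $n^*$, which gives the bound. Rotating and taking the real part makes this field real.

### B. An upper bound for every density

A run of hops of length $r$ uses no spare nodes. The next lemma shows that $m$ random runs do almost as well as one run of the same total length, while the exponent depends only on the length of a single run.

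**Lemma 5.** Let $p\ge3$, let $n,m,q$ be positive integers, and put $Q=\{0,\dots,q-1\}$.

(a) Every $q$-sparse $f$ on $\mathbb Z_p$ satisfies $\|f\|_\infty\le p^q\|f\|_{x+Q}$ for every $x$.

(b) Let $q\ge C_1(1+n/m)\ln^6p$, and let $R$ consist of $m$ independent uniform points of $\mathbb Z_p$. With probability at least $3/4$, every $n$-sparse $f$ satisfies $\|f\|_\infty\le p^{3q}\|f\|_{R+Q}$.

*Proof.* See Appendix C. ∎

**Theorem 2.** If $3\le k\le s$ and $M_c\ge Cr^2(s^2/k)\ln^{12}N$, then
$$\ln\Gamma^*(s,k)\le C\,(s/k)\ln^7N.$$

*Proof.* Put $m=\lfloor k/3\rfloor$, $q=\lceil2C_1(s/m)\ln^6N\rceil$, $g=\gcd(r,N)$ and $p=N/g$. Multiplication by $r$ maps $\mathbb Z_p$ isomorphically onto $g\mathbb Z_N$. Draw $R\subset\mathbb Z_p$ as in Lemma 5. For each $x\in R$, activate the block
$$\{xr+i(qr-1)+jr:\ 0\le i<r,\ 0\le j<q\}.$$

If $f$ is $s$-sparse, so is each function $x\mapsto f(xr+i(qr-1))$ on $\mathbb Z_p$. These functions are sampled on $R+Q$, and together they take all the values of $f$. With probability at least $3/4$, the union of the blocks therefore has $\Gamma_s\le N^{3q}$.

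Call a block *colliding* if another block starts within cyclic distance $qr^2$ of its start. A given pair collides with probability at most $(2qr^2+g)/N\le3qr/M_c$. The expected number of nodes in colliding blocks is thus at most $3m^2q^2r^2/M_c\le m/2$. By Markov's inequality, we can fix $R$ so that the amplification bound holds and there are at most $m$ such nodes.

The other blocks occupy disjoint arcs. Join consecutive ones by hops of length $r$ and at most one shorter hop. Define the *slack* of a hop as $r$ minus its length. Each block and each join has total slack at most $r-1$. The resulting cycle has fewer than $N/r+2m$ nodes, hence at most $M_c+2m$. If all blocks collide, take instead any cyclically connected set of at most $M_c+1$ nodes.

Adding the colliding blocks gives a connected set with at most $M_c+3m\le M_c+k$ nodes. ∎

### C. The square-root exponent in dense networks

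In a dense network, position and phase can be chosen almost independently. We first build a sampling set in two dimensions, and then realize it by sensor nodes. For $(x,y)\in\mathbb Z_p^2$, we call $x$ the position and $y\in\{0,\dots,p-1\}$ the level.

**Lemma 6.** Let $V\ge C_2$ and $1\le m\le s\le V$ be integers, and let $p\in[V^{29},V^{30}]$ be prime. There is a set $Z\subset\mathbb Z_p^2$ with $|Z|\le2V^4$ and the following properties.

(a) The positions of any two points of $Z$ are at cyclic distance at least $pV^{-10}$.

(b) There are $m$ disjoint arcs of positions along each of which the levels are nonincreasing. All points outside these arcs have level less than $V$.

(c) Every $s$-sparse $F$ on $\mathbb Z_p^2$ satisfies $\|F\|_\infty\le G\|F\|_Z$, where $G=\exp(C_3\sqrt{s/m}\,\ln^7V)$.

*Proof.* See Appendix D. ∎

Each descending arc will cost one spare node.

**Theorem 3.** Let $3\le k\le s$ and $V=\lceil C_4s\ln N\rceil$. If $\min\{r,M_c\}\ge V^{30}$, then
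$$\ln\Gamma^*(s,k)\le C\sqrt{s/k}\,\ln^7V.$$

*Proof.* Choose a prime $p\in(2V^{29},4V^{29}]$, and take $Z$ from Lemma 6 with $m=k-2$. Set
$$\nu=M_c+2,\qquad\rho_1=V^{-11},\qquad\rho_2=V^{-28},\qquad d_i=V/\rho_i.$$
The *box* of $(x,y)\in Z$ is the set of nodes $n$ with $\|n/N-x/p\|<\rho_1$ and $\|\nu n/N-y/p\|<\rho_2$. By Lemma 6(a), distinct boxes lie in arcs at distance at least $(V^{-10}-2\rho_1)N$.

*Step 1: choice of samples.* Put $\sigma=9sd_1d_2$. Let $X$ consist of $L=\lceil C_0\sigma\ln^4N\rceil$ independent uniform nodes. Note that $L\rho_1\rho_2=O(V^6)$.

Consider a uniform node $n$, an arc of length $\ell\ge\rho_2$, and an arc of length $2\rho_2$. The probability that $n/N$ lies in the first arc and $\nu n/N$ in the second is at most $9\ell\rho_2$. Indeed, these conditions confine $n/N$ to at most $\ell\nu+2\le3\ell\nu$ arcs of length $2\rho_2/\nu$. Each contains at most $3\rho_2N/\nu$ nodes, because $\rho_2N/\nu\ge\rho_2r/2\ge1$.

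Call two draws a bad pair if they lie in the same box at distance less than $2\rho_2N$. The expected number of bad pairs is at most
$$|Z|\,L^2(18\rho_1\rho_2)(36\rho_2^2)=O(V^{16}\rho_2/\rho_1)=O(1/V).$$
We can therefore fix $X$ with no bad pair and with the property in Lemma 1. Let $S_0$ be the set of nodes of $X$ that lie in a box.

*Step 2: noise amplification of $S_0$.* Let $f\ne0$ be $s$-sparse. After multiplication by a constant and a character, its largest coefficient is $c_0=1$. In particular, $\|f\|_\infty\le s$. Define
$$\Psi(t,u)=|W_{d_1,\rho_1}(t)W_{d_2,\rho_2}(u)|^2=\sum_{|a|\le d_1,\ |b|\le d_2}\psi_{ab}\,e(at+bu).$$
Since $\Psi\ge0$, we have $|\psi_{ab}|\le\psi_{00}$. The at most $p^2$ coefficients sum to 1, so $\psi_{00}\ge p^{-2}$. On $\mathbb Z_p^2$, put
$$F(x,y)=\frac1N\sum_{n\in\mathbb Z_N}f(n)\,\Psi\Big(\frac xp-\frac nN,\frac yp-\frac{\nu n}N\Big)=\sum_{a,b}\psi_{ab}\,c_{a+b\nu}\,e\Big(\frac{ax+by}p\Big).\tag{3}$$
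The numbers $a+b\nu$ are distinct modulo $N$, because $2d_1<\nu$ and $3d_2\nu\le6d_2N/r<N$. Thus $F$ is $s$-sparse. Its mean is $\psi_{00}$, so $\|F\|_\infty\ge p^{-2}$.

Fix $(x,y)\in Z$. The summand in the first sum of (3) is a $\sigma$-sparse function of $n$ whose constant coefficient is $F(x,y)$. On the nodes of $X$ in the box of $(x,y)$, its modulus is at most $\|f\|_{S_0}$. Outside that box, its modulus is at most $4s\exp(-2\pi V)$. Lemma 1 and Lemma 6(c) now give
$$p^{-2}\le G\|F\|_Z\le2G\big(\|f\|_{S_0}+4s\exp(-2\pi V)\big).$$
Since $\ln G=O(\sqrt V\ln^7V)$, the last term contributes at most $p^{-2}/2$ when $C_4$ is large. Hence
$$\Gamma_s(S_0)\le4sp^2G,$$
which is a bound of the required size. In particular, $|S_0|\ge s$.

*Step 3: connecting $S_0$.* List its nodes cyclically as $n_1,n_2,\dots$, and let $\Delta_i$ be the forward distance from $n_i$ to $n_{i+1}$. If $n_i$ lies in the box of $(x,y)$, let $u_i$ be the real number with $u_i\equiv\nu n_i/N\pmod1$ and $|u_i-y/p|<\rho_2$.

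For each of the $m$ arcs in Lemma 6(b), mark the first node of $S_0$ in the boxes of that arc, if there is one. Put $\chi_i=1$ if $n_{i+1}$ is marked, and $\chi_i=0$ otherwise. We claim that
$$u_{i+1}-u_i\le\Delta_i/N+\chi_i.\tag{4}$$
We always have $\Delta_i/N\ge2\rho_2$, by the absence of bad pairs and the separation of the boxes. This proves (4) when the two nodes share a box, and when $\chi_i=1$. In the remaining case, either the level does not increase or the new level is less than $V$. Then
$$u_{i+1}-u_i\le2\rho_2+V/p\le V^{-10}-2\rho_1\le\Delta_i/N.$$

The number $H_i=\nu\Delta_i/N-(u_{i+1}-u_i)+\chi_i$ is an integer. By (4), $H_i\ge(\nu-1)\Delta_i/N\ge\Delta_i/r$. So $n_i$ can be joined to $n_{i+1}$ by at most $H_i$ hops.

Around the cycle the differences $u_{i+1}-u_i$ cancel, which gives $\sum_iH_i\le\nu+m=M_c+k$. Thus $S_0$ lies in a cyclically connected set of at most $M_c+k$ nodes. Adding nodes cannot increase $\Gamma_s$. ∎

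### D. Network lifetime

Suppose that each node can be active in at most $E$ timeslots. For $\gamma\ge0$, let $T(\gamma)$ be the maximum number of timeslots when every active set must be connected and satisfy $\ln\Gamma_s\le\gamma$. Let $k(\gamma)$ be the least $k\ge0$ with $\ln\Gamma^*(s,k)\le\gamma$.

**Theorem 4.** The lifetime satisfies
$$N\left\lfloor\frac E{M_c+k(\gamma)+1}\right\rfloor\le T(\gamma)\le\frac{NE}{M_c+k(\gamma)}.$$
Moreover, the following bounds hold.

(a) For all $\gamma$, we have $k(\gamma)+1\ge\max\{s/(9(\gamma+4)^2),\ s/(8r(\gamma+4))\}$.

(b) If $\gamma\ge\ln(2\sqrt s)$, then $k(\gamma)\le\lceil C_0s\ln^4N\rceil$.

(c) If $s,r,M_c$ are as in Theorem 3 and $\gamma\ge C\ln^7V$, then $k(\gamma)\le3+C^2(s/\gamma^2)\ln^{14}V$.

*Proof.* Every timeslot consumes at least $M_c+k(\gamma)$ of the $NE$ units of energy. This gives the upper bound on $T(\gamma)$.

For the lower bound, take a smallest admissible set and add node $N$. All $N$ cyclic shifts of the result are connected. They have the same amplification, since shifts preserve sparsity. Using each shift once activates every node at most $M_c+k(\gamma)+1$ times, and this round can be repeated.

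Parts (a) and (c) restate Theorems 1 and 3. For (b), add the set of Lemma 1 to a shortest chain, and use $\|f\|_\infty\le\sqrt s\,\|c\|_2$. ∎

**Remark 3.** If $M_{\rm cs}\le M_c$, the algorithm of [1] runs with $k=0$ at least until a node expires. Solving the lifetime problem of [1] exactly does not avoid this. The residue classes modulo $r$ give lifetime $rE$. Any schedule lasting that long activates on average at most $N/r<M_c+1$ nodes, so it has timeslots with $k=0$.

By Theorem 4(b), the remedy is cheap on a long pipeline. For large $E$, amplification at most $2\sqrt s$ costs only a fraction $O(s\ln^4N/M_c)$ of the lifetime.

## V. Numerical Evaluations

We evaluate the closed-form bound (2), which has better constants when $r$ is not too small. For $r\ge20$ and $M_c\ge40K$, Lemma 3 applies with $J=2K$, $\rho_1=0.225/K$ and $\rho_2=0.225$. Table I holds for every connected set with at most $M_c+k$ nodes.

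**Table I. Lower bounds on the noise amplification**

| Spare nodes $k$ | Sparsity $s$ | $(d_1,d_2)$ | $\Gamma_s(S)$ exceeds | $2\sqrt s$ |
|---|---|---|---|---|
| 0 | 100 | (9, 9) | 500 | 20 |
| 0 | 400 | (19, 19) | $10^6$ | 40 |
| 3 | 400 | (39, 9) | 500 | 40 |

Once $M_c\ge C_0s\ln^4N$, Lemma 1 gives sets of the same size, not required to be connected, whose amplification is at most the last column. The difference is therefore caused by connectivity.

## VI. Conclusion

We studied how well a connected set of nodes on a line can sample a sparse field. The worst-case error is governed by the number $k$ of nodes beyond a shortest relay chain. Up to logarithmic factors, the logarithm of the optimal noise amplification in a long network is $s/k$ at bounded density and $\sqrt{s/k}$ at high density.

The lower bound holds for all parameters. The matching upper bounds need $k\ge3$ and the stated size conditions, and Theorem 3 in particular is an asymptotic result whose exponent 30 we have not optimized. Intermediate densities, the exact logarithmic factors, and efficient decoders for the constructed sets remain open.

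## Appendix A: Proof of Lemma 3

Give a hop of length $g$ the deficit $1-\alpha g\ge0$. Along this hop, the phase decreases by the deficit, modulo 1. The deficits of the $|S|+1$ hops from $0$ to $N+1$ sum to
$$|S|+1-\alpha(N+1)\le K.$$

Cut $(0,N)$ into $J$ open intervals of equal length. For one of them, say $I$, the hops with both ends in $I$ have total deficit at most $K/J$. Hence the phases of all nodes of $S\cap I$ lie within $K/(2J)$ of some $u_0$.

Take $2r$ consecutive integers within distance $r$ of the midpoint of $I$. Their phases advance in steps of $\alpha$, and $2r\alpha\ge1$. So one of them, $n^*$, has phase within $\alpha/2\le1/(2r)$ of $u_0+1/2$. It follows that $\|\alpha(n-n^*)\|\ge\rho_2$ for $n\in S\cap I$.

The distance from $n^*$ to each end of $I$ is at least $N/(2J)-r\ge\rho_1N$. This gives the stated range of $n^*$, and $\|(n-n^*)/N\|\ge\rho_1$ for $n\in S\setminus I$. ∎

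## Appendix B: Proof of Lemma 4

The bound is negative for $s<18Kr$. So assume $s\ge18Kr$, which implies $M_c\ge17Kr$.

The slacks of all hops sum to $(|S|+1)r-N-1<Kr$. Thus fewer than $Kr$ hops are shorter than $r$. Cut $(0,N)$ into $Kr$ equal open intervals. One of them, $I$, contains no short hop entirely. All nodes of $S\cap I$ are then congruent to some $n_0$ modulo $r$.

Choose $n^*\equiv n_0+\lfloor r/2\rfloor\pmod r$ within $r/2$ of the midpoint of $I$. With $L=N/(4Kr)$, we have $(n^*-L,n^*+L)\subset I$. Put $q=\lfloor s/(9Kr)\rfloor\ge2$ and
$$\varphi(x)=\left(\frac{\sin(\pi(x-n^*)/L)}{\pi(x-n^*)/L}\right)^q\sin\frac{\pi(x-n_0)}r,\qquad f(n)=\sum_{j\in\mathbb Z}\varphi(n+jN).$$
The Fourier transform of $\varphi$ is supported on two intervals of length $q/L$. By Poisson summation, $f$ has at most $2(qN/L+1)=8Krq+2\le s$ terms.

For any $n$, the terms with $|n+jN-n^*|\ge L$ have total modulus at most
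$$2\pi^{-q}\sum_{i\ge1}i^{-2}<4\pi^{-q}.$$
For $n\in S$ any remaining term vanishes, so $\|f\|_S\le4\pi^{-q}$. On the other hand, $|f(n^*)|\ge\sqrt3/2-4\pi^{-2}>4/9$. Therefore
$$\ln\Gamma_s(S)\ge q\ln\pi-\ln9\ge\frac s{8Kr}-4.\qquad∎$$

## Appendix C: Proof of Lemma 5

Write $f(x)=\sum_{\xi\in\Lambda}c_\xi z_\xi^x$, where $z_\xi=e(\xi/p)$ and all $c_\xi\ne0$. Distances between distinct $z_\xi$ lie in $[4/p,2]$. By homogeneity, it suffices to treat $f$ with $|f|\le1$ on the sampling set.

Let $P(z)=\sum_jP_jz^j$ be monic of degree less than $q$, with all roots on the unit circle. At the start $x$ of any sampled run,
$$\Big|\sum_\xi c_\xi P(z_\xi)z_\xi^x\Big|=\Big|\sum_jP_jf(x+j)\Big|\le2^{\deg P}.\tag{5}$$

(a) Let the roots of $P$ be all the $z_\xi$ but one. Then (5) gives $|c_\xi|\le(p/2)^{|\Lambda|-1}$ for the remaining one. Summing over $\Lambda$ gives $\|f\|_\infty\le p^q$.

(b) Put $\sigma=\lfloor m/(C_0\ln^4p)\rfloor$ and $h=\lceil\log_2(4p)\rceil$. For large $C_1$ we have $h<q$. Assume that $R$ has the property in Lemma 1, which is vacuous if $\sigma=0$. By (a), we may also assume $q<|\Lambda|\le n$. We will find $P$ for which the function in (5) is nearly $\sigma$-sparse.

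*Choice of roots.* Choose $\Phi\subset\Lambda$ of size $q$ maximizing
$$\prod_{j\in\Phi}|c_j|\prod_{\{j,l\}\subset\Phi}|z_j-z_l|,$$
where the second product is over pairs of distinct elements. Exchanging $j\in\Phi$ for $\xi\in\Lambda\setminus\Phi$ shows that
$$|c_\xi|\prod_{l\in\Phi\setminus\{j\}}|z_\xi-z_l|\le|c_j|\prod_{l\in\Phi\setminus\{j\}}|z_j-z_l|.\tag{6}$$
For $j\in\Phi$, let $U_j\subset\Phi\setminus\{j\}$ index $h$ points nearest to $z_j$, and let $\eta_j$ be the largest of their distances to $z_j$. Put
$$B_j=\{\xi\in\Lambda:\ |z_\xi-z_j|\le3\eta_j\}.$$

*Some $B_j$ is small.* Fix $\xi\in\Lambda$ and $\ell>0$, and consider the $j$ with $\xi\in B_j$ and $\ell<\eta_j\le2\ell$. Their points $z_j$ lie in a disc of radius $6\ell$, which is covered by 400 squares of side $0.6\ell$. Each square contains at most $h$ of these points, since otherwise one would have $\eta_j\le\ell$.

At most $h$ dyadic ranges $(\ell,2\ell]$ are needed to cover $[4/p,2]$. Hence $\sum_j|B_j|\le400h^2n$, and some $j\in\Phi$ has
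$$|B_j|\le\frac{400h^2n}q\le\frac{400h^2m}{C_1\ln^6p}\le\frac m{C_0\ln^4p}.$$
Fix this $j$. It satisfies $|B_j|\le\sigma$.

*Filtering.* Let $P$ have the roots $z_l$ for $l\in\Phi\setminus(U_j\cup\{j\})$, and put $b_\xi=c_\xi P(z_\xi)$. Suppose that $\xi\notin B_j$. If $\xi\in\Phi$, then $b_\xi=0$. Otherwise (6) gives
$$|b_\xi|\le|b_j|\prod_{l\in U_j}\frac{|z_j-z_l|}{|z_\xi-z_l|}\le2^{-h}|b_j|.$$
Thus $\sum_{\xi\notin B_j}|b_\xi|\le|b_j|/4$. By Lemma 1, $|\sum_{\xi\in B_j}b_\xi z_\xi^x|\ge|b_j|/2$ for some $x\in R$. Now (5) gives $|b_j|\le2^{q+2}$.

*Conclusion.* The right side of (6) is at most $2^h|b_j|\le2^{2q+1}$. The product on its left side is at least $(4/p)^{q-1}$. So $|c_\xi|\le8p^{q-1}$ for all $\xi\notin\Phi$, and the part of $f$ outside $\Phi$ is everywhere bounded by $8p^q$.

The part of $f$ on $\Phi$ is then bounded by $9p^q$ on a run. By (a), it is bounded by $9p^{2q}$ everywhere. Altogether, $\|f\|_\infty\le17p^{2q}\le p^{3q}$. ∎

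## Appendix D: Proof of Lemma 6

Put
$$\tau=\lceil pV^{-10}\rceil,\qquad n=\lfloor\sqrt{sm}\rfloor,\qquad q=\lceil2C_1\sqrt{s/m}\,\ln^6p\rceil.$$
Then $\tau$ is invertible modulo $p$, and $q$ satisfies the hypothesis of Lemma 5(b). For large $V$ we also have $q\le V$.

Draw $V^2$ points forming $A$ and $m$ points forming $R$, independently and uniformly from $\mathbb Z_p$. Consider three events:

- $A$ has the property in Lemma 1 with $\sigma=s$;
- $\tau^{-1}R$ has the property in Lemma 5(b);
- all the drawn points are at mutual cyclic distance at least $pV^{-5}$.

They fail with probabilities at most $1/4$, $1/4$ and $6/V$. Fix an outcome in which all three hold. List $A$ as $y_0>y_1>\dots>y_{V^2-1}$, and let $Z=Z_1\cup Z_2$, where
$$Z_1=\{(x+j\tau,\ j):\ x\in A,\ 0\le j<q\},$$
$$Z_2=\{(x+(iq+j)\tau,\ y_i):\ x\in R,\ 0\le i<V^2,\ 0\le j<q\}.$$

Clearly $|Z|\le2V^4$. The points belonging to one $x$ have positions spaced $\tau$ apart in an arc of length at most $V^3\tau\le2pV^{-7}$. Different arcs are at distance at least $pV^{-5}-2pV^{-7}\ge\tau$. This proves (a). The arcs belonging to $R$ give (b).

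For (c), let $F$ be $s$-sparse with $\|F\|_Z\le1$, and write
$$F(x,y)=\sum_ae(ax/p)F_a(y).$$
Call $a$ *light* if $F_a$ is $q$-sparse, and *heavy* otherwise. The number of heavy indices is at most $s/q\le\sqrt{sm}$, hence at most $n$.

*Light indices.* For $0\le j<q$, the function $x\mapsto F(x+j\tau,j)$ is $s$-sparse and bounded by 1 on $A$. Thus $|F_a(j)|\le2$ for all $a$. By Lemma 5(a), $\|F_a\|_\infty\le2p^q$ for every light $a$. The light part of $F$ is therefore bounded by $2sp^q$.

*Heavy indices.* The heavy part $F^H$ is now bounded on $Z$ by $B=1+2sp^q$. For each $i$, the function $x\mapsto F^H(\tau x+iq\tau,y_i)$ is $n$-sparse. By the definition of $Z_2$, it is bounded by $B$ on $\tau^{-1}R+\{0,\dots,q-1\}$. Lemma 5(b) gives $|F^H(x,y)|\le Bp^{3q}$ for all $x\in\mathbb Z_p$ and $y\in A$.

For each fixed $x$, the function $y\mapsto F^H(x,y)$ is $s$-sparse. The property of $A$ then gives $\|F^H\|_\infty\le2sBp^{3q}$.

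Adding the two parts, we obtain $\|F\|_\infty\le p^{5q}\le\exp(C_3\sqrt{s/m}\,\ln^7V)$. ∎
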